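# The Map Radius Governs Communication in Collaborative Pose Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative SLAM, a robot that eliminates its private poses is left with a dense reduced Hessian on the $m$ shared ones. We determine when this matrix can be compressed. The answer depends on the radius $\rho$ of the map, measured in units of translation noise over rotation noise, and it changes at $\rho\asymp\log m$. If $\rho=o(\log m)$, every reduced Hessian has a $(1+\varepsilon)$-spectral approximation with $m^{1+o(1)}$ nonzero entries, whatever the graph and the number of private poses. If $\rho\ge C\log m$, every encoding needs $\Omega(m^2)$ bits in the worst case, even for approximation within a factor $c\rho^2/\log^2m$. The cause is a sharp universality theorem: pose graphs of radius $\rho$ realize exactly all positive definite matrices with condition number up to $\Theta(\rho^2/\log^2 m)$. We deduce that, with $m^{1+\gamma}$ bits for fixed $0<\gamma<1$, a collaborative Gauss–Newton step takes $\Theta(\rho/\log m)$ rounds, for $\rho$ between $\log m$ and a small power of $m$.

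## I. Introduction

Robots that build a common map must fuse what each of them knows about the shared variables. To second order, this knowledge is described by the *reduced Hessian*, the matrix left after a robot eliminates its private variables. It is generally dense. Uploading it, as in DDF-SAM [2], costs on the order of $m^2$ numbers for $m$ shared variables.

Tian et al. [1] avoid this cost by iterating with a block-diagonal preconditioner and skipping uploads that have changed little. They prove convergence and measure large savings, but their theory does not say how much communication the problem requires. Tian and How [3] later showed that the dense matrix can be replaced by a sparse one when only rotations, or only translations, are estimated. Their argument uses a scalar graph Laplacian.

In full pose estimation, a rotation error displaces distant points. This coupling destroys the Laplacian structure and leaves two basic questions. Can the reduced Hessian of a pose graph be compressed at all? When it cannot, how much interaction does it take to avoid sending it?

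**Contributions.** We answer both questions in terms of the map radius $\rho$.

- We give a sparsification algorithm for reduced Hessians whose output size does not depend on the number of private poses (Theorem 1).
- We determine, up to a constant factor, the condition number below which *every* matrix is a reduced Hessian (Theorem 2).
- We show that approximation within a factor $K\ge2$ is possible with $m^{1+o(1)}$ bits if and only if $\rho/\sqrt K=o(\log m)$ (Theorem 3).
- We find the optimal number of rounds at subquadratic communication, up to a constant factor (Theorem 4).

The lower bounds hold for arbitrary randomized encodings, and so for every triggering, quantization or preconditioning scheme. We also show that bundle adjustment admits no worst-case compression at any approximation factor.

### Preliminaries

We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm and $\operatorname{abs}(M)$ for the entrywise absolute value. Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants that may change between occurrences. In the plane, $\omega\times t$ is $\omega$ times $t$ rotated by a right angle.

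A Schur complement of a graph Laplacian is again a Laplacian. Every Laplacian on $m+1$ vertices has a $(1\pm\eta)$-spectral approximation that is a Laplacian with $O(m/\eta^2)$ edges [6].

## II. Related Work

Sparsifying marginals is a long-standing topic in SLAM. Existing methods [4], [5] fit a sparse model in Kullback–Leibler divergence, without a worst-case bound on the size needed for a given accuracy. Such bounds are known for classes closed under elimination, namely Laplacians [3], [6] and connection Laplacians [7]. General sums of positive semidefinite terms can be sparsified too [8], but that keeps the private vertices.

The work closest to our upper bound is the localization theorem for electrical flows [9]. We borrow its elimination basis and level-set argument. That theorem concerns scalar weights, and its bound grows with the total number of vertices. Our last step is entrywise sampling in the spirit of [10].

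Spring networks realize all admissible response matrices [11], [12], and truss systems are as hard to solve as general linear systems [13]. Those constructions use rank-one edge weights, which correspond here to $\rho=\infty$. Theorem 2 gives the sharp answer at finite $\rho$. Its construction encodes a vector as a linear function of a Gaussian, a device also found in recent work on unitary synthesis [16] (see also [15]). Its converse uses the test function of $L^p$-dissipativity [14].

For communication bounds in general convex optimization, see [19], [20]. Our round lower bound combines Theorem 2 with a continuous version of pointer chasing [21].

## III. Collaborative Pose Estimation

Let $d\in\{2,3\}$ and $p=d(d+1)/2$. Each of $N$ agents holds a connected directed graph whose vertices carry poses $(R_a,t_a)\in\mathrm{SE}(d)$. Vertex $0$ is a fixed anchor and vertices $1,\dots,m$ are shared. We call these the *terminals*. There may be any number of private vertices. The agent's cost is

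$$f=\sum_{e=(a,b)}\tau_e\Big(|R_a^\top(t_b-t_a)-\tilde t_e|^2+\tfrac12\|R_a^\top R_b-\tilde R_e\|_F^2\Big),\tag{1}$$

with arbitrary weights $\tau_e>0$. The unit of length is the ratio of translation noise to rotation noise. For noise levels of 0.1 m and 0.01 rad it is 10 m. The graph has *radius* $\rho\ge1$ if $|t_a|\le\rho$ for all $a$ at the linearization point.

Perturb each pose on the left by a twist $(\omega_a,u_a)$. Use the coordinates $\xi_a=(\phi_a,u_a)\in\mathbb R^p$, where $\phi_a=\rho\omega_a$, and put $s_a=t_a/\rho$. With $\Delta_e\xi=\xi_b-\xi_a$, the quadratic part of the Gauss–Newton model is

$$Q(\xi)=\sum_{e=(a,b)}\tau_e\Big(|\Delta_eu+\Delta_e\phi\times s_b|^2+\rho^{-2}|\Delta_e\phi|^2\Big).\tag{2}$$

It does not depend on the measurements. Each bracket lies between $|\Delta_e\xi|^2/(3\rho^2)$ and $3|\Delta_e\xi|^2$. Hence

$$Q(\xi)=\sum_ec_e\langle\Delta_e\xi,W_e\Delta_e\xi\rangle,\qquad c_e>0,\quad I\preceq W_e\preceq\kappa I,\tag{3}$$

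with *contrast* $\kappa=9\rho^2$.

Set $\xi_0=0$ and $v=(\xi_1,\dots,\xi_m)$, and minimize the model over the private twists. What remains is $\langle v,Sv\rangle+2\langle w,v\rangle$ plus a constant. As in [1], $S$ is the reduced Hessian and $w$ is the reduced gradient.

**Problem 1 (Summary).** An agent sends one message, from which the server must recover a matrix $\hat S$ with $S\preceq\hat S\preceq KS$. Let $B(m,\rho,K)$ be the least number of bits that suffices for all graphs of radius $\rho$.

**Problem 2 (Collaborative step).** Agent $i$ has reduced Hessian $S_i$ and reduced gradient $w_i$. Assume $\sum_i\langle w_i,S_i^{-1}w_i\rangle\le1$, which holds when the total cost is at most $1$. Put $S=\sum_iS_i$ and $v^\star=-S^{-1}\sum_iw_i$. In each round the server writes to every agent, and then every agent uploads a message. The server must output $\hat v$ with $\|\hat v-v^\star\|_S\le\varepsilon$.

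In both problems messages are prefix-free, shared randomness is allowed, and success is required with probability $2/3$.

## IV. Proposed Algorithm

### A. Replacing Elimination by a Polynomial

The matrix $S$ need not be suitable for entrywise sampling. We first replace it by a nearby matrix that is.

Write $\nabla\xi=(\sqrt{c_e}\Delta_e\xi)_e$ and $W=\operatorname{Diag}(W_e)$. Let $P$ be the orthogonal projector onto the edge fields orthogonal to $\nabla\xi$ for all $\xi$ that vanish on the terminals. Define $Gv=P\nabla\xi$, where $\xi$ is any extension of $v$. This is the gradient of the harmonic extension of $v$ for the scalar weights $c_e$. Thus $L=G^\top G$ is the scalar Schur complement, acting on each of the $p$ coordinates.

**Lemma 1 (Dual form).** $S=G^\top(PW^{-1}P)^{-1}G$, where the inverse is taken on the range of $P$.

*Proof.* Let $\xi$ be the extension of $v$ that minimizes $Q$, and let $J=W\nabla\xi$. Optimality gives $PJ=J$. Hence $PW^{-1}PJ=Gv$ and $Q(\xi)=\langle\nabla\xi,J\rangle=\langle Gv,J\rangle$. ∎

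Let $D=\lceil\sqrt\kappa\log(2/\varepsilon)\rceil$. Chebyshev approximation gives a polynomial $g$ of degree at most $D$ with $|1-\lambda g(\lambda)|\le\varepsilon$ on $[1/\kappa,1]$. Therefore

$$S_D=G^\top g(PW^{-1}P)G\quad\text{satisfies}\quad(1-\varepsilon)S\preceq S_D\preceq(1+\varepsilon)S.\tag{4}$$

### B. The Complete Algorithm

**Algorithm 1 (Sparse summary).**

1. Compute a $(1\pm\varepsilon/\kappa)$-sparsifier $F^\top F$ of $L$. Here $F$ is a weighted incidence matrix with $n=O(m\kappa^2/\varepsilon^2)$ rows.
2. Form the $n\times n$ matrix $M=FL^{-1}S_DL^{-1}F^\top$.
3. Set $\nu_i=1+\lfloor\sum_j|M_{ij}|\rfloor$ and $\theta=c\varepsilon^2/\log n$. Independently for $i\le j$, round $M_{ij}$ without bias to an adjacent multiple of $\theta/(\nu_i+\nu_j)$. Call the resulting symmetric matrix $\hat M$.
4. Upload $F$, the integers $\nu_i$ and the nonzero entries of $\hat M$. The server forms $\hat S=F^\top\hat MF$.

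The agent can check the result and repeat step 3 if necessary. For Problem 2, the server collects one summary from each agent. It then runs Chebyshev iteration, preconditioned by $\sum_i\hat S_i$.

**Remark 1 (Relation to [3]).** Step 1 is the method of [3]. On its own it guarantees only a factor $O(\rho^2)$ for (1). Steps 2 and 3 recover the coupling between rotation and translation. The main new estimate bounds $\|\operatorname{abs}(M)\|$ independently of the private graph.

## V. Communication Analysis

The following assumption is used only when counting bits.

**Assumption 1.** The number $m$ is sufficiently large, $\rho\le m^2$, and the eigenvalues of each reduced Hessian lie in $[2^{-m},2^m]$.

**Theorem 1 (Sparsification).** *Let $Q$ be any form (3) on a connected graph, with $m\ge3$ and $\kappa\ge2$. Let $0<\varepsilon\le1/2$. With probability at least $1/2$, Algorithm 1 returns a matrix satisfying $(1-C\varepsilon)S\preceq\hat S\preceq(1+C\varepsilon)S$ that has at most*

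$$m\Big(2+\frac{\log m}{D}\Big)^{CD}$$

*nonzero entries. Under Assumption 1, the same expression bounds the number of bits.*

For pose graphs $D=O(\rho\log(2/\varepsilon))$. The theorem also covers noise whose anisotropy is bounded by a constant.

**Theorem 2 (Sharp universality).** *Let $m\ge3$ and $\rho\ge1$, and fix any terminal poses within radius $\rho$.*

*(a) Every positive definite $pm\times pm$ matrix with condition number at most $c\rho^2/\log^2m$ is exactly the reduced Hessian of a noise-free pose graph of radius $\rho$. By changing only the measured translations, the reduced gradient can be made any vector.*

*(b) Some positive definite matrix with condition number at most $C(1+\rho^2/\log^2m)$ is not the reduced Hessian of any pose graph of radius $\rho$.*

Together, the two theorems locate the transition.

**Theorem 3 (Phase transition).** *Under Assumption 1, let $K\ge2$ and $\sigma=1+\rho/\sqrt K$. Then*

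$$c\,m\min\{m,e^{c\sigma}\}\ \le\ B(m,\rho,K)\ \le\ m\Big(2+\frac{\log m}{\sigma}\Big)^{C\sigma},$$

*where the lower bound assumes $\sigma\ge C$. In particular, $m^{1+o(1)}$ bits suffice if and only if $\sigma=o(\log m)$, and $\Omega(m^2)$ bits are necessary once $\sigma\ge C\log m$.*

Beyond the transition, agents must either send as much as a dense matrix or interact.

**Theorem 4 (Rounds).** *Suppose Assumption 1 holds.*

*(a) After the agents upload summaries with factor $K\ge2$, Problem 2 can be solved in $O(\sqrt K\log(2/\varepsilon))$ rounds. Each round uses $O(m\log(mNK/\varepsilon))$ bits per agent.*

*(b) Let $N=2$, $\varepsilon=1/10$ and $1\le r\le c\rho/\log m$. Every $r$-round protocol uploads at least $cm^2/r^6-1$ bits in the worst case.*

*Consequently, fix $0<\gamma<1$ and let $\log m\le\rho\le m^{\min(\gamma,1-\gamma)/7}$. For two agents with $m^{1+\gamma}$ bits each and $\varepsilon=1/10$, the optimal number of rounds is $\Theta_\gamma(\rho/\log m)$.*

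The graphs in Theorem 2(a) have exponentially many private poses. Much smaller graphs suffice at larger radii.

**Proposition 1 (Smaller graphs).** *Theorem 2(a) holds with $O(m^4)$ vertices if $\log m$ is replaced by $m$. For $\rho\le m^2$, it holds with $e^{O(\Lambda)}$ vertices if $\log m$ is replaced by $\Lambda=\log^2m\cdot\log(\rho\log m)$.*

Finally, a camera measures nothing along its viewing rays, so bundle adjustment behaves like the case $\rho=\infty$.

**Proposition 2 (Bundle adjustment).** *Allow calibrated private cameras, private points and known control points. For any $m$ shared points, every positive semidefinite $3m\times3m$ matrix is the reduced Hessian of a weighted, noise-free bundle adjustment problem with $O(m^2)$ cameras. Hence summaries need $\Omega(m^2)$ bits for every factor $K$.*

All proofs are in the appendices.

## VI. Conclusion

Pose graph marginals can be compressed to nearly linear size exactly when the map radius is sublogarithmic in the number of shared poses. On larger maps they include all matrices of condition number up to order $\rho^2/\log^2m$, and order $\rho/\log m$ rounds replace the dense upload.

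These are worst-case results about a single linearization, and we have not optimized constants or run experiments. Below the transition, the exponents in Theorem 3 differ by a factor $\log(2+\log m/\sigma)$. We also do not know where the transition lies for graphs of polynomial size.

## Appendix A. Proof of the Sparsification Theorem

To have an exact chain rule, replace each edge $e$ by an interval of length $1/c_e$. Let $\mathcal H$ be the continuous functions on this metric graph with square-integrable derivative. Let $\mathcal H_0$ consist of those that vanish on the terminals.

Identify an edge field $(J_e)$ with the function equal to $\sqrt{c_e}J_e$ on edge $e$. This is an isometry into $L^2$, and it sends $\nabla\psi$ to the derivative of the linear interpolant of $\psi$. An edgewise constant function pairs with $\chi'$ only through the vertex values of $\chi$. So $P$ is the restriction of $I-\Pi$, where $\Pi$ projects each coordinate orthogonally onto $\{\chi':\chi\in\mathcal H_0\}$.

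The first lemma, a Hardy-type estimate, is what removes all dependence on the private graph.

**Lemma 2 (Harmonic weights).** *Let $h\in\mathcal H$ be positive and linear on edges, with $\int h'\chi'=0$ for all $\chi\in\mathcal H_0$. For $0<\beta<1$ put $\|J\|_h^2=\int|J|^2h^{\beta-1}$. Then $\|(I-\Pi)J\|_h\le(2/\beta)\|J\|_h$.*

*Proof.* It suffices to treat scalar $J$. Let $\alpha=1-\beta$, write $\Pi J=\psi'$ with $\psi\in\mathcal H_0$, and set $z=\psi h'/h$. Testing the harmonicity of $h$ with $\chi=\psi^2h^{-\alpha-1}$ gives
$$(1+\alpha)\|z\|_h^2=2\langle\psi',z\rangle_h.$$
Hence
$$\|z\|_h\le\tfrac{2}{1+\alpha}\|\psi'\|_h,\qquad\|\psi'-\alpha z\|_h^2=\|\psi'\|_h^2-\alpha\|z\|_h^2\le\|\psi'\|_h^2.$$
The field $J-\psi'$ is orthogonal to $(\psi h^{-\alpha})'=h^{-\alpha}(\psi'-\alpha z)$. Therefore
$$\tfrac{1-\alpha}{1+\alpha}\|\psi'\|_h^2\le\langle\psi',\psi'-\alpha z\rangle_h=\langle J,\psi'-\alpha z\rangle_h\le\|J\|_h\|\psi'\|_h.$$
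Finally, $1+\frac{1+\alpha}{1-\alpha}=2/\beta$. ∎

Given an ordering of the shared vertices, let $b_i\in\mathcal H$ minimize $\int(b')^2$ subject to $b(i)=1$ and $b(0)=\dots=b(i-1)=0$. Then $0\le b_i\le1$, and $\int b_i'\chi'=0$ whenever $\chi$ vanishes on $\{0,\dots,i\}$. Put $f_i=b_i/\|b_i'\|_2$.

**Lemma 3 (Elimination basis).** *The functions $f_i'$ are orthonormal. For continuous $\Phi$,*
$$\int\Phi(b_i)(f_i')^2=\int_0^1\Phi(s)\,ds.\tag{5}$$
*For some ordering, $\sum_ib_i\le\log_2(m(m+1))$ everywhere.*

*Proof.* If $j>i$, then $b_j$ vanishes on $\{0,\dots,i\}$, which gives orthogonality. For (5), use the test function $\chi=\int_0^{b_i}\Phi-b_i\int_0^1\Phi$.

Now choose a uniformly random ordering, revealing positions $m,m-1,\dots$ in turn. There are $i$ candidates for position $i$. The corresponding functions sum to at most $1$ by the maximum principle. Since $2^b\le1+b$ on $[0,1]$, the conditional mean of $2^{b_i(a)}$ is at most $1+1/i$ at every vertex $a$. Thus $\mathbb E\,2^{\sum_ib_i(a)}\le m+1$.

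Summing over the $m$ shared vertices gives an ordering for which the bound holds at all terminals. The maximum principle extends it to the whole graph. ∎

**Lemma 4 (Rounding).** *If $\|\operatorname{abs}(M)\|\le\Gamma$ and $\Gamma\ge1$, then with probability at least $1/2$ we have $\|\hat M-M\|\le\varepsilon$ and $\hat M$ has $O(n\Gamma^2/\theta)$ nonzero entries.*

*Proof.* The error in entry $(i,j)$ is centered and at most $\theta$ in size. Its variance is at most $\theta|M_{ij}|/(\nu_i+\nu_j)$, so the variances in each row sum to at most $\theta$. The matrix Bernstein inequality [22] gives
$$\Pr(\|\hat M-M\|>\varepsilon)\le2ne^{-\varepsilon^2/(3\theta)}\le1/4.$$
The row sums $r_i$ of $\operatorname{abs}(M)$ satisfy $\sum r_i^2\le n\Gamma^2$. So the expected number of nonzero entries is at most $2\sum r_i\nu_i/\theta\le4n\Gamma^2/\theta$. Apply Markov's inequality. ∎

**Proof of Theorem 1.** Use the ordering from Lemma 3. The terminal values of the $f_i$ form a basis, so we can write $v=\sum_if_ix_i$ with $x_i\in\mathbb R^p$. Then $Gv=\sum_if_i'x_i$ and
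$$|x|^2\le\langle v,Sv\rangle\le\kappa|x|^2.$$
Let $A$ be the matrix of $S_D$ in the coordinates $x$, and define $Y$ by $Fv=Yx$. Since $L$ is the identity in these coordinates,
$$M=YAY^\top,\qquad\|Y^\top Y-I\|\le\varepsilon/\kappa.$$
Put $h_i=b_i+1/m$, so that $\sum_ih_i\le C\log m$.

*Bounding $\operatorname{abs}(A)$.* Let $Z=((\kappa+1)I-2\kappa W^{-1})/(\kappa-1)$, which is a contraction on each edge. On the range of $P$ we have $g(PW^{-1}P)=\tilde g(PZ)$, where $\tilde g$ has degree at most $D$ and $|\tilde g|\le2\kappa$ on $[-1,1]$. Expanding in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $\kappa C^D$.

By (5), $\|f_i'\|_{h_i}^2\le1/\beta$. For a unit vector $\mathbf e\in\mathbb R^p$, Lemma 2 then gives
$$\|\tilde g(PZ)f_i'\mathbf e\|_{h_i}\le\kappa(C/\beta)^D\beta^{-1/2}.$$
Since $h_i\ge1/m$, we have $\sum_ih_i^{1-\beta}\le Cm^\beta\log m$. For any fields $J_i$ and scalars $a_i\ge0$, pointwise Cauchy–Schwarz therefore yields
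$$\Big\|\sum_ia_i|J_i|\Big\|_2^2\le Cm^\beta\log m\sum_ia_i^2\|J_i\|_{h_i}^2.\tag{6}$$
The entries of $A$ are the inner products $\langle f_i'\mathbf e,\tilde g(PZ)f_j'\bar{\mathbf e}\rangle$, for coordinate vectors $\mathbf e,\bar{\mathbf e}$. Applying (6) to both families gives
$$\|\operatorname{abs}(A)\|\le\kappa\,m^\beta(\log m)(C/\beta)^{D+1}.$$
Take $\beta=D/(D+\log m)$, so that $m^\beta\le e^D$. Write $\Xi=(2+\log m/D)^D$. Each of $\kappa$, $1/\varepsilon$ and $\log m$ is at most $\Xi^C$. Hence $\|\operatorname{abs}(A)\|\le\Xi^C$.

*Bounding $\operatorname{abs}(Y)$.* It suffices to treat one coordinate. For a sparsifier edge $e=\{a,b\}$, let $\bar h_i(e)=h_i(a)+h_i(b)$. Then
$$(\Delta_eb_i)^2\le2\bar h_i(e)(\Delta_e\sqrt{h_i})^2.$$
The sparsifier energy of $\sqrt{h_i}$ is at most twice its energy on the metric graph. With (5), this gives
$$\sum_e\frac{Y_{ei}^2}{\bar h_i(e)}\le\int\frac{(f_i')^2}{h_i}=\log(m+1).$$
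Also $\sum_i\bar h_i(e)\le C\log m$. The argument for (6) now gives $\|\operatorname{abs}(Y)\|\le C\log m$. Thus $\|\operatorname{abs}(M)\|\le\Xi^C$.

*Size and accuracy.* By Lemma 4, $\hat M$ has at most $m\Xi^C$ nonzero entries. Each row of $F$ has at most two, so $\hat S$ has at most four times as many. Since $\|A\|\le2\kappa$,
$$\langle v,\hat Sv\rangle=\langle Y^\top Yx,AY^\top Yx\rangle+O(\varepsilon)|x|^2=\langle x,Ax\rangle+O(\varepsilon)|x|^2.$$
Together with (4), this proves the approximation bound.

*Bits.* Suppose the eigenvalues of $S$ lie in the range $2^{\pm O(m)}$. Because $L\preceq S\preceq\kappa L$, in step 1 we may delete negligible edges and store the other weights in floating point with $O(\log(m\kappa/\varepsilon))$ bits. Every other uploaded integer has $O(\log(m\Xi))$ bits. These factors are absorbed in $\Xi^C$. ∎

## Appendix B. Proof of the Universality Theorem

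We call (2) the *energy*. Gluing graphs along common vertices adds their energies, and scaling the weights scales the energy.

### 1. Linear relations from relative pose measurements

A line through a point $s$, with $|s|\le1/2$ and unit direction $\mathbf n$, defines the functional $\lambda(\xi)=\langle\mathbf n,u+\phi\times s\rangle$. Every point of the line gives the same functional.

A *bar* along this line between vertices $a$ and $b$ uses three new vertices. These are $j_1$ at $\rho s$, $j_2$ at $\rho(s+\mathbf n/2)$, and $o$. Its edges are $(a,j_1),(o,j_1),(o,j_2),(b,j_2)$, each of weight $4$. The positions of $a,b,o$ do not enter (2).

Along this path, the $\mathbf n$-components of the four translation terms telescope to $\ell=\lambda(\xi_a-\xi_b)$. So the energy is at least $\ell^2$. Conversely, the four terms can be made equal to $\pm\ell\mathbf n/4$ using twists of size $O(|\xi_a|+|\xi_b|)$. This is because the twist of $o$ can give the two points any velocities with equal $\mathbf n$-components. After the new vertices are eliminated, the energy therefore lies between
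$$\ell^2\quad\text{and}\quad\ell^2+C\rho^{-2}(|\xi_a|^2+|\xi_b|^2).\tag{7}$$

Let $\lambda_1,\dots,\lambda_p$ correspond to the coordinate axes and to the lines through $\mathbf e_j/2$ with direction $\mathbf e_i$, for $i<j$. They form a basis of the dual of $\mathbb R^p$. We call the values $\lambda_i(\xi_a)$ the *readings* of vertex $a$.

**Lemma 5 (Three-term relations).** *Let $z_1,z_2,z_3$ be readings of vertices with twists $\xi^{(1)},\xi^{(2)},\xi^{(3)}$, and let $0\ne a\in\mathbb R^3$. One can attach to these vertices and the anchor a graph of radius $\rho$ and bounded size whose reduced energy lies between*
$$\langle a,z\rangle^2\quad\text{and}\quad\langle a,z\rangle^2+C\rho^{-2}|a|^2\sum_j|\xi^{(j)}|^2.$$

*Proof.* By scaling, assume $|a|=1$. Let $\mathbf n_j$ be the direction of the line that defines $z_j$, and let $\mathbf n_0=(\mathbf e_1+\mathbf e_2)/\sqrt2$. Put $(r_1,r_2,r_3)=(a_1,-a_2/2,a_3)$. Choose $k_j\in\operatorname{span}(\mathbf n_0,\mathbf n_j)$ with
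$$\langle\mathbf n_j,k_j\rangle=1,\qquad\langle\mathbf n_0,k_j\rangle=r_j.$$

The $p-1$ basis lines other than the last axis have common kernel $\mathbb R(0,\mathbf e_d)$. Rotate them about the origin so that the kernel becomes $\mathbb R(0,k_j)$. Join a new vertex, *slider* $j$, to the anchor by bars along the rotated lines. Join it to input $j$ by a bar along the line of $z_j$.

Let $\mu_1,\mu_2,\mu_3$ be the lines with direction $\mathbf n_0$ through $-\mathbf e_1/2$, $0$ and $\mathbf e_1/2$. The only linear relation among their functionals is $\mu_1-2\mu_2+\mu_3=0$. Join each slider $j$ to one further vertex by a bar along $\mu_j$.

For the moment give each bar its ideal energy $\ell^2$. Zero energy forces slider $j$ to have twist $z_j(0,k_j)$, and the last vertex to satisfy $\mu_j(\xi)=r_jz_j$ for all $j$. This is possible exactly when $\langle a,z\rangle=0$. The minimum energy is thus a positive semidefinite form in $z$ with kernel $a^\perp$. It equals $\eta\langle a,z\rangle^2$ for some $\eta>0$.

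Restrict the last twist to a fixed complement of $\bigcap_j\ker\mu_j$. The minimizer is then unique and linear in $z$. It depends continuously on $a$ and the three rotations, which range over a compact set. So $\eta\ge c$, and the minimizer has norm at most $C|z|$. Divide all weights by $\eta$ and apply (7). ∎

We represent an auxiliary scalar $y$ by the first reading of a new private vertex. For upper bounds we give that vertex the twist $(0,y\mathbf e_1)$. The anchor represents the constant $0$.

### 2. Separating two subspaces

Let $x\in\mathbb R^{pm}$ collect the readings of the shared vertices. This change of coordinates alters condition numbers by at most a constant factor.

**Lemma 6.** *For every orthogonal decomposition $\mathbb R^{pm}=E_+\oplus E_-$, there is a pose graph of radius $\rho$ whose reduced energy is at least $|x|^2$ on $E_-$ and at most $\delta|x|^2$ on $E_+$, where $\delta=C\rho^{-2}\log^2m$.*

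*Proof.* Pad $x$ with zeros to length $k=2^q$, with $q=O(\log m)$. Let $R$ be the reflection of $\mathbb R^k$ that equals $-I$ on $E_-$ and $I$ on its orthogonal complement. Let $\zeta$ be a standard Gaussian vector.

Choose an odd, finitely valued rounding map $[\cdot]$ that never increases absolute values. Apply it coordinatewise, and make it fine enough that $\mathbb E|[\zeta]-\zeta|^2\le1/(4\rho^2)$. The vectors $g=[\zeta]$ and $\bar g=[R\zeta]$ have the same law, with independent centered coordinates. By the triangle inequality,
$$\|\langle x,g-\bar g\rangle\|_{L^2}\le|x|/\rho\ \text{ on }E_+,\qquad\|\langle x,g-\bar g\rangle\|_{L^2}\ge|x|\ \text{ on }E_-.\tag{8}$$

For each dyadic block $I\subseteq\{1,\dots,k\}$ and each possible value of $g_I$, introduce a scalar $y_I(g_I)$. Define
$$r_{\{j\}}=y_{\{j\}}(g_j)-g_jx_j,\qquad r_I=y_I(g_I)-y_{I'}(g_{I'})-y_{I''}(g_{I''}),$$
where $I',I''$ are the halves of $I$. Write $y$ for the function at the top block, and put
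$$\mathcal E=(q+1)\sum_I\mathbb E\,r_I^2+\mathbb E\,(y(g)-y(\bar g))^2.$$
This is a finite positive combination of squared relations with at most three terms. Realize each of them by Lemma 5. The resulting graph is connected.

*Lower bound on $E_-$.* Fix any values of the scalars, and let
$$V_j=\sum_{|I|=2^j}\operatorname{Var}\big(y_I(g_I)-\langle x_I,g_I\rangle\big),\qquad V_{-1}=0.$$
The errors of two sibling blocks are independent, so their variances add. Minkowski's inequality gives
$$\sqrt{V_j}\le\sqrt{V_{j-1}}+\Big(\sum_{|I|=2^j}\mathbb E\,r_I^2\Big)^{1/2}.$$
Summing over $j$ and using Cauchy–Schwarz, we get $V_q\le\mathcal E$. Since $g$ and $\bar g$ have the same law, (8) implies
$$|x|\le\|y(g)-y(\bar g)\|_{L^2}+2\sqrt{V_q}\le3\sqrt{\mathcal E}.$$
The energy of the graph is at least $\mathcal E$, hence at least $|x|^2/9$.

*Upper bound on $E_+$.* Take $y_I=\langle x_I,g_I\rangle$. Then all $r_I$ vanish, and $\mathcal E\le|x|^2/\rho^2$ by (8). At each level, $\sum_I\mathbb E\,y_I^2\le|x|^2$. At the leaves, $\mathbb E(1+g_j^2)^2\le6$. So the error terms of Lemma 5 total $O((q+1)\rho^{-2})|x|^2$ per level, and $O(\rho^{-2})|x|^2$ for the last term of $\mathcal E$. There are $q+1$ levels.

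Multiplying all weights by $9$ finishes the proof. ∎

### 3. Exact realization

**Proof of Theorem 2(a).** Let $\mathcal K$ be the set of finite positive combinations of the reduced Hessians from Lemma 6. It is a convex cone, and each element is a reduced Hessian. Taking measurements consistent with the poses makes the graphs noise-free.

Suppose $H\notin\mathcal K$ has condition number less than $1/\delta$. By separation in finite dimensions, there is a symmetric $X\neq0$ with $\operatorname{tr}(XH)\le0$ and $\operatorname{tr}(XS)\ge0$ for all $S\in\mathcal K$.

Split $X=X_+-X_-$ into its positive and negative parts. Apply Lemma 6 with $E_-$ equal to the range of $X_-$. This gives $\operatorname{tr}X_-\le\delta\operatorname{tr}X_+$, and in particular $\operatorname{tr}X_+>0$. Therefore
$$\operatorname{tr}(XH)\ge(\lambda_{\min}(H)-\delta\lambda_{\max}(H))\operatorname{tr}X_+>0,$$
a contradiction.

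To prescribe the gradient, join every shared vertex to the anchor by $p$ very light bars along the basis lines. Let $S_0$ be their reduced Hessian. Realize $H-S_0$, which still has condition number below $1/\delta$, and add these bars.

On one such bar, change the measured translations so that the four world-frame residuals are $\pm\eta\mathbf n$, with signs following the path. The linear terms telescope to an arbitrary multiple of $\lambda_i(\xi_a)$, with no private component. These functionals span all gradients. ∎

### 4. Sharpness

**Proof of Theorem 2(b).** Let $\vartheta=\kappa^{-1/2}=1/(3\rho)$, and define $\Psi(\xi)=|\xi|^\vartheta\xi$ on $\mathbb R^p$. Its Jacobian is $|\xi|^\vartheta(I+\vartheta\xi\xi^\top/|\xi|^2)$. Integrating along a segment gives
$$\Delta_e\Psi(\xi)=\eta_e(I+\vartheta N_e)\Delta_e\xi,\qquad\eta_e\ge0,\quad\|N_e\|\le1.$$
Since $\|N_ez\|_{W_e}\le\sqrt\kappa\|z\|_{W_e}$ for all $z$, we get $\langle W_e\Delta_e\xi,\Delta_e\Psi(\xi)\rangle\ge0$.

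Let $\xi$ be the minimizing extension of $v$, and sum over edges with weights $c_e$. By optimality, the sum depends only on the terminal values of $\Psi(\xi)$. So every reduced Hessian satisfies
$$\langle Sv,\Psi(v)\rangle\ge0,\tag{9}$$
where $\Psi$ acts on each vertex separately.

Take $v=(\mathbf e,\mathbf e/\sqrt{m-1},\dots,\mathbf e/\sqrt{m-1})$ for a unit vector $\mathbf e$. The map $\Psi$ fixes the first block and scales the others by $(m-1)^{-\vartheta/2}$. Hence there are orthonormal $x,y$ such that $v$ is a positive multiple of $x$ and $\Psi(v)$ is a positive multiple of $x+\eta y$, where
$$\eta=\tanh\big(\tfrac\vartheta4\log(m-1)\big)\ge c\min\{1,\log m/\rho\}.$$
Let $z=2x-3y/\eta$ and $H=I+zz^\top$. Then $\langle Hx,x+\eta y\rangle=-1$, so $H$ violates (9). Its condition number is $5+9/\eta^2$. ∎

## Appendix C. Proofs of the Communication Bounds

**Proof of Theorem 3.** *Upper bound.* We may assume $K\le18\rho^2$. In each $W_e$, raise all eigenvalues below $K/2$ to $K/2$. The new reduced Hessian $S'$ satisfies $S\preceq S'\preceq(K/2)S$. After rescaling the $c_e$, the contrast is at most $\max\{2,18\rho^2/K\}=\Theta(\sigma^2)$. Apply Theorem 1 with a small constant $\varepsilon$, and rescale the output so that $S'\preceq\hat S\preceq2S'$.

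*Lower bound.* Let $b=\min\{m,\lfloor e^{c\sigma}\rfloor\}$. For $c$ small and $\sigma$ large, Theorem 2(a) realizes every matrix on $b$ shared vertices with condition number at most $17K$.

Put $k=\lfloor pb/2\rfloor$. By a volume argument, there are at least $2^{k^2}$ real $k\times k$ contractions $X$ at pairwise operator distance at least $1/2$. Let $x,y\in\mathbb R^k$ be two disjoint blocks of coordinates of $v$, and define
$$\langle v,H_Xv\rangle=\tfrac12|y-Xx|^2+\frac{|v|^2}{16K}.$$
Each $H_X$ has condition number at most $17K$.

For $X\ne X'$, choose a unit $x$ with $|(X-X')x|\ge1/2$, and set $v=(x,Xx,0)$. Then
$$\langle v,H_{X'}v\rangle>1/8\ge K\langle v,H_Xv\rangle.$$
So no matrix $\hat S$ is a valid summary of both.

Use independent choices on $\lfloor m/b\rfloor$ disjoint blocks, and join any remaining shared vertex to the anchor by a unit edge. This gives $2^{\Omega(mb)}$ instances that satisfy Assumption 1, no two of which share a valid summary. Some value of the randomness succeeds on two thirds of them, and it must assign these distinct messages. ∎

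**Proof of Theorem 4(a).** Let $\hat S=\sum_i\hat S_i$. The matrix $A=\hat S^{-1/2}S\hat S^{-1/2}$ has spectrum in $[1/K,1]$. Also $\|v^\star\|_S\le1$ by Cauchy–Schwarz. Put
$$X=\frac{(K+1)I-2KA}{K-1},\qquad a_j=T_j\Big(\frac{K+1}{K-1}\Big),$$
where $T_j$ is the Chebyshev polynomial.

In Chebyshev iteration from $v^0=0$, the vectors $z_j=a_j\hat S^{1/2}(v^j-v^\star)$ satisfy $z_1=Xz_0$ and $z_{j+1}=2Xz_j-z_{j-1}$. Each step uses one gradient. In exact arithmetic, $\|v^j-v^\star\|_S\le1/a_j\le2e^{-2j/\sqrt K}$.

In each round, the server sends $\hat S_i^{1/2}v^j$ to agent $i$, which returns $\hat S_i^{-1/2}(S_iv^j+w_i)$. Both vectors are rounded to Euclidean error $\eta$. The gradient error is then at most $2N\eta$ in the $\hat S^{-1}$-norm. It perturbs $z_{j+1}$ by $O(a_jN\eta)$.

Since $\|X\|\le1$, the recurrence amplifies a perturbation by at most $l+1$ in $l$ steps. After $r$ rounds the extra error is therefore $O(r^2N\eta)$. Take $r=O(\sqrt K\log(2/\varepsilon))$ and $\eta=c\varepsilon/(Nr^2)$. All transmitted vectors have norm $O(\sqrt K)$, which gives the bit bound. ∎

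**Proof of Theorem 4(b).** Put $\ell=r+1$, $k=\lfloor pm/(\ell+1)\rfloor$ and $q=\lfloor k/(4\ell^2)\rfloor$. If $q=0$, the claim is vacuous for small $c$. So assume $q\ge1$.

*The instance.* Split $v$ into blocks $v_0,\dots,v_\ell\in\mathbb R^k$ and a remainder $v_*$. Let $U_1,\dots,U_\ell$ be independent Haar elements of $\mathrm{SO}(k)$, and set
$$\langle v,Hv\rangle=\frac{|v_0|^2}{\ell}+\sum_{j=1}^\ell|v_j-U_jv_{j-1}|^2+|v_*|^2.$$
Give the terms with even $j$ to agent 2 and all other terms to agent 1. Add $I/(100\ell^2)$ to each share to obtain $S_1$ and $S_2$. Their condition numbers are $O(\ell^2)$, so Theorem 2(a) realizes them.

Fix a unit vector $x_0$. Let $w_2=0$ and $\langle w_1,v\rangle=-\langle x_0,v_0\rangle/\sqrt\ell$. The normalization in Problem 2 holds.

Let $x_j=U_jx_{j-1}$. The vector $\bar v=-H^{-1}w_1$ has blocks $\sqrt\ell\,x_j$, and $\|\bar v\|_H=1$. Cauchy–Schwarz gives $|v_j|^2\le2\ell\|v\|_H^2$, so $I\preceq5\ell^2H$. Hence $H\preceq S\preceq1.1H$ and $\|v^\star-\bar v\|_H\le1/10$. A correct output therefore satisfies
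$$|\hat v_\ell/\sqrt\ell-x_\ell|^2\le2/25.\tag{10}$$

*One step per round.* Fix the protocol's randomness so that it succeeds with probability at least $2/3$ over the $U_j$. Suppose it uploads at most $b$ bits. Let $\mathcal F_j$ consist of the uploads of rounds $1,\dots,j$ and the vectors $x_0,\dots,x_j$. Each of these items is a function of one agent's input and earlier items. So the two inputs are independent given $\mathcal F_j$. Define
$$\pi_j=\mathbb E\max_{\Pi}\mathbb E\big(|\Pi x_j|^2\mid\mathcal F_{j-1}\big),$$
where $\Pi$ ranges over orthogonal projectors of rank $q$. Then $\pi_1=q/k$. By (10), $\pi_\ell\ge\frac23\cdot\frac{23}{25}>\frac9{16}$.

Let $1\le j\le r$. Let $\mathcal G$ be $\mathcal F_{j-1}$ together with the round-$j$ upload of the owner of $U_{j+1}$. Given $\mathcal G$, the matrix $U_{j+1}$ is independent of $x_j$ and of the other upload. The law of those two is the same as given $\mathcal F_{j-1}$.

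Remove from $x_j$ its projection onto the top $q$ eigenvectors of $\mathbb E(x_jx_j^\top\mid\mathcal F_{j-1})$. Call the rest $x'$. Its conditional second moment is at most $I/q$. Let $\Pi$ be the maximizer in $\pi_{j+1}$, and for a fixed matrix $U$ put
$$\varphi(U)^2=\mathbb E(|\Pi Ux'|^2\mid\mathcal G).$$
Minkowski's inequality gives
$$\sqrt{\pi_{j+1}}\le\sqrt{\pi_j}+\big(\mathbb E\,\varphi(U_{j+1})^2\big)^{1/2}.$$

The function $\varphi$ is $q^{-1/2}$-Lipschitz in the Frobenius norm, and its Haar mean is at most $\sqrt{q/k}$. On $\mathrm{SO}(k)$, a $1$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-cks^2}$ [23]. So $\exp\big(ckq(\varphi-\sqrt{q/k})_+^2\big)$ has Haar mean at most $2$.

Since $U_{j+1}$ is independent of $x_0,\dots,x_{j-1}$, its mutual information with $\mathcal G$ is at most $b$. Apply the entropy inequality
$$\mathbb E_\nu X\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^X,$$
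with $\nu$ the conditional law of $U_{j+1}$ and $\mu$ the Haar measure. This yields
$$\sqrt{\pi_{j+1}}\le\sqrt{\pi_j}+\sqrt{q/k}+C\sqrt{(b+1)/(kq)}.$$
Summing over $j$ gives $3/4\le1/2+C\ell\sqrt{(b+1)/(kq)}$. Thus $b+1\ge ckq/\ell^2\ge cm^2/r^6$.

*The final assertion.* In the stated range of $\rho$, this bound exceeds $2m^{1+\gamma}$ for large $m$ whenever $r\le c\rho/\log m$. Conversely, take $K=(C_\gamma\rho/\log m)^2$ with $C_\gamma$ large. By Theorem 3, each summary takes at most $m^{1+\gamma/2}$ bits. Part (a) then uses $O_\gamma(\rho/\log m)$ rounds and stays within the budget. ∎

## Appendix D. Smaller Graphs and Bundle Adjustment

**Proof of Proposition 1.** By Carathéodory's theorem, the proof of Theorem 2(a) combines only $O(m^2)$ graphs from Lemma 6. So it suffices to replace that lemma.

Call an orthogonal matrix a *layer* if it has at most two nonzero entries in each row and column. Let $R$ be the reflection equal to $\pm I$ on $E_\pm$. Suppose layers $O_1,\dots,O_\ell$ on $\mathbb R^n$ satisfy
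$$|O_\ell\cdots O_1(x,0)-(Rx,0)|\le|x|/\rho.$$
Use Lemma 5 to realize
$$\ell\sum_j|z^j-O_jz^{j-1}|^2,\qquad z^0=z^\ell=(x,0).$$
This takes $O(\ell n)$ vertices. On $E_-$, the energy is at least $|O_\ell\cdots O_1z^0-z^0|^2\ge|x|^2$. On $E_+$, setting $z^j=O_jz^{j-1}$ for $j<\ell$ gives energy $O(\ell^2/\rho^2)|x|^2$.

Parallel Givens elimination factors $R$ exactly with $n=pm$ and $\ell=O(m)$. This proves the first claim.

For the second, we use the following result of Berry et al. [18, Table 1], which builds on [17]. Every unitary on $q$ qubits can be implemented to diamond-norm error $\eta\le1/2$, after discarding the workspace, with

- $O(q^2\log(q/\eta))$ qubits,
- $O(q)$ queries to a suitable Boolean oracle, and
- $O([q^2+\log\log(q/\eta)]\log(q/\eta))$ gates from $\{H,T,T^\dagger,\mathrm{CNOT}\}$.

Let $V$ be this circuit for $U=R\oplus I$, with $q=O(\log m)$ and $\eta=c\rho^{-2}$. Let $\mathbf e$ be a basis vector in the identity block. For every unit $\psi$ there is a vector $g_\psi$ with
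$$V(\psi\otimes0)=U\psi\otimes g_\psi+O(\sqrt\eta).$$
For $\psi\perp\mathbf e$, comparing $\psi$, $\mathbf e$ and their normalized sum gives $g_\psi=g_{\mathbf e}+O(\sqrt\eta)$.

Now run $V^{-1}$ on the workspace and a second data register in state $\mathbf e$. This resets the workspace up to error $O(\sqrt\eta)$. Under $\mathbb C\cong\mathbb R^2$, every gate and every query is a layer. Hence $\ell=O(\Lambda)$ and $n=e^{O(\Lambda)}$. ∎

**Proof of Proposition 2.** By additivity, it suffices to realize $\ell^2$ with $O(m)$ cameras, for any nonzero functional $\ell=\sum_l\langle a_l,\dot y_l\rangle$ of the point velocities. A positive semidefinite form with kernel $\ker\ell$ is a multiple of $\ell^2$. So we only need the motions of zero energy to restrict exactly to $\ker\ell$.

We use two classical facts about generic calibrated configurations (see, e.g., [24]). A camera that sees enough control points has no motion of zero energy. Two cameras that see enough common points can move at zero energy only by an infinitesimal similarity. Every further common point off the baseline then moves with that similarity. Both configurations can be placed anywhere. They give two constraints.

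1. An immobilized camera confines the velocity of a point to any chosen line through the origin.
2. A camera pair that sees distinct points $y$, $y'$ and $y''=(1-\vartheta)y+\vartheta y'$ imposes $\dot y''=(1-\vartheta)\dot y+\vartheta\dot y'$, and nothing else.

When $y$ is a control point, constraint 2 copies a velocity to any other location with any factor $\vartheta\notin\{0,1\}$. Two such steps give any nonzero factor, and midpoints give sums. So any linear equation with scalar coefficients among velocities can be imposed with $O(1)$ cameras per term.

Ignore the indices with $a_l=0$, and choose $g$ with $\langle a_l,g\rangle\neq0$ for the others. Using new private points, impose
$$\dot y_l=g_l+h_l+h_l'.$$
Here $g_l$ is confined to $\mathbb Rg$, while $h_l$ and $h_l'$ are confined to two lines that span $a_l^\perp$. This forces $\langle a_l,g\rangle g_l=\langle a_l,\dot y_l\rangle g$. Finally impose $\sum_l\langle a_l,g\rangle g_l=0$, which is exactly $\ell=0$.

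The bit bound follows from the matrices $H_X$ in the proof of Theorem 3, taken on a single block. ∎
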